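# Near-Optimal Reinforcement Learning in Block MDPs: A Contrastive Representation Learning Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, CAGE (Contrastive Abstraction with Gap-weighted Exploration), that learns any Block MDP from a class $\Phi$ of candidate decoders and a classification oracle for that class. With $S$ latent states per step, $A$ actions, horizon $H$ and total reward in $[0,1]$, its regret over $T$ episodes is $\tilde O\big(H\sqrt{SA(S^2A+\ln|\Phi|)T}\big)$. It finds an $\epsilon$-optimal policy in $\tilde O\big(H^2SA(S^2A+\ln|\Phi|)/\epsilon^2\big)$ episodes. The bounds have no lower-order terms, and they need neither reachability nor a model of the observations. A lower bound shows that both are optimal up to logarithmic factors for large decoder classes, $\ln|\Phi|\gtrsim S^2A+\ln H$.

## 1 Introduction

In a Block MDP, a small latent state drives the dynamics, but the learner sees only a rich observation emitted from that state. The learner must explore in order to decode the observations, and decode them in order to explore. Zhang et al. (2022) showed that a decoder class is enough to do both with an oracle-efficient algorithm, even when some latent states are barely reachable. Their algorithm, BRIEE, uses $\tilde O(H^9S^8A^{14}\ln|\Phi|/\epsilon^4)$ episodes.

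Later work improved this result in three separate directions (Table 1). Efficient model-free methods reached the rate $1/\epsilon^2$, with large powers of $S$. Global optimism gives small bounds and $\sqrt T$ regret, but has no known efficient implementation. Huang and Cheng (2026) recently obtained an optimal PAC bound efficiently, but they need a class that models how observations are generated. This paper obtains the advantages of all three directions at once.

| Method | Episodes | Decoder class suffices | Oracle-efficient | $\sqrt T$ regret |
|---|---|---|---|---|
| BRIEE (Zhang et al., 2022) | $H^9S^8A^{14}L/\epsilon^4$ | Yes | Yes | No |
| MusIK (Mhammedi et al., 2023a) | $H^4S^{10}A^2(S^3A+L)/\epsilon^2$ | Yes | Yes | No |
| VoX (Mhammedi et al., 2023b) | $H^6S^{13}A^{15}(SA+L)/\epsilon^2$ | Yes | Yes | No |
| GOLF (Xie et al., 2023) | $H^2SA(SA+L)/\epsilon^2$ | Yes | No | Yes |
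| Huang and Cheng (2026) | $H^2SA\ln\lvert\Theta\rvert/\epsilon^2$ | No | Yes | No |
| **CAGE** | $H^2SA(S^2A+L)/\epsilon^2$ | Yes | Yes | Yes |
| **Lower bound** | $H^2SAL/\epsilon^2$ | | | |

*Table 1. Here $L=\ln|\Phi|$, other logarithms are dropped, and $\Theta$ is a class of full transition kernels, emissions included. The first three rows are quoted from their sources, with feature dimension $SA$ for VoX. The GOLF row uses coverability $SA$ and a per-step union bound. The Huang–Cheng row uses rank $S$ and rewards divided by $H$. For per-step rewards in $[0,1]$, the last four rows have $H^4$ in place of $H^2$.*

**Contributions.**

1. We reduce the sample complexity of efficient model-free learning in Block MDPs to $\tilde O(H^2SA(S^2A+L)/\epsilon^2)$, for every $\epsilon\in(0,1]$. The same bound holds for reward-free exploration.
2. We prove the corresponding regret bound, with every exploratory episode charged. To our knowledge, this is the first $\sqrt T$ regret bound for an oracle-efficient algorithm in general Block MDPs.
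3. We prove a lower bound that matches both results for large decoder classes. When $L<S^2A$, a gap of order $S^2A/L$ remains, and the inefficient GOLF can be better than CAGE by a factor of up to $S$.

### 1.1 Related Work

**RL with function approximation.** OLIVE (Jiang et al., 2017) and GOLF (Jin et al., 2021; Xie et al., 2023) solve Block MDPs by optimizing over a version space that couples all time steps. For OLIVE, this problem is intractable even in tabular MDPs (Dann et al., 2018). Amortila et al. (2024) give efficient exploration methods under more general coverability conditions.

**Low-rank MDPs.** Model-based methods fit a transition kernel by maximum likelihood (Agarwal et al., 2020; Uehara et al., 2022). The closest work to ours is Huang and Cheng (2026). We take from them the form of the bonus (4) and the idea of perturbing each action with probability about $1/H$. They also use a one-bit state augmentation, for a different purpose. Their learner must evaluate and sample the fitted observation densities. It also takes a uniformly random action in a constant fraction of episodes, which precludes low regret.

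Huang and Cheng prove a lower bound of the same form as Theorem 4 for low-rank kernel classes, using the same mechanism of waiting for a favorable exit. We include a proof because we need hard instances that are Block MDPs with a decoder class of prescribed size.

**Block MDPs.** The algorithms of Du et al. (2019) and Misra et al. (2020) assume reachability. The latter introduced the task of distinguishing real transitions from re-paired ones, which we use with the log loss and many negative examples. Regression on single observations is insufficient under a cryptographic assumption (Golowich et al., 2024), and a form of regression on pairs of observations is necessary for reward-free learning (Rohatgi and Foster, 2025). Earlier efficient regret bounds depend on a disagreement coefficient (Foster et al., 2021), depend on the number of observations (van Vuren et al., 2025), or grow as $T^{3/4}$ without charging for exploratory episodes (Zhang et al., 2022; Liu et al., 2026).

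**Other techniques.** Our action probabilities and our induction over epochs adapt inverse gap weighting from contextual bandits (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). The link between mutual information and the likelihood of a clustered Markov chain goes back to Brown et al. (1992). Total-variance arguments and clipped exploration values are standard in tabular RL (Azar et al., 2017; Ménard et al., 2021).

## 2 Preliminaries

An episode has steps $h=1,\dots,H$, observations $x_h\in\mathcal X$ and actions $a_h\in[A]$. We write sums over $\mathcal X$. For uncountable $\mathcal X$, they should be read as integrals of densities.

**Definition 1 (Block MDP).** There are decoders $\psi_h^\star:\mathcal X\to[S]$, latent kernels $p_h$, and emission distributions $o_h(\cdot\mid z)$ supported on $\{\psi_h^\star=z\}$, such that
$$P_h(x'\mid x,a)=p_h(z'\mid z,a)\,o_{h+1}(x'\mid z'),\qquad z=\psi^\star_h(x),\quad z'=\psi^\star_{h+1}(x').$$

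As in Zhang et al. (2022), the rewards $r_h(x,a)\in[0,1]$ are known, may depend arbitrarily on the observation, and sum to at most one on every possible trajectory. We make two normalizations that affect only constants. First, the initial observation $x_1$ is fixed, which is arranged by prepending a dummy step. Second, in the algorithm and its analysis **the rewards are halved**, so that they sum to at most $1/2$.

**Function approximation.** The learner is given finite classes $\Phi_h$ of maps $\mathcal X\to[S]$ with $\psi_h^\star\in\Phi_h$. Write $|\Phi|=\max_h|\Phi_h|$. The learner searches these classes only through the following oracle.

**Definition 2 (Classification oracle).** Given $h$ and lists $\mathcal D^+,\mathcal D^-$ of triples $(x,a,x')$, the oracle returns $\psi\in\Phi_h$ and $\chi\in\Phi_{h+1}$ that, together with some table $v\in[0,1]^{S\times A\times S}$, maximize
$$\sum_{\mathcal D^+}\ln v\big(\psi(x),a,\chi(x')\big)+\sum_{\mathcal D^-}\ln\Big(1-v\big(\psi(x),a,\chi(x')\big)\Big).$$

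This is a log-likelihood problem on pairs of observations, as in MusIK. It replaces the min-max problem of BRIEE.

**Model-free vs model-based.** We use "model-free" in the sense of Zhang et al. (2022): the learner has no function class for the emissions, which may be arbitrary.

**Notation.** Policies may depend on the history and on a random seed. Stopping times take values in $\{1,\dots,H+1\}$ and refer to the filtration $\mathcal F_h$ generated by the seed and $x_1,\dots,x_h$. The value of $\pi$ is $V^\pi$, the optimal value is $V^\star$, and $\Delta(\pi)=V^\star-V^\pi$. Regret is the sum of $\Delta$ over the policies executed in all episodes.

For a measure $\nu$, write $\nu(f)=\sum_x\nu(x)f(x)$. The mean and variance of $f$ under $P_h(\cdot\mid x,a)$ are $P_hf(x,a)$ and $\mathrm{Var}_hf(x,a)$. The squared Hellinger distance is $D^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. All functions at step $H+1$ are zero. The symbol $\tilde O$ hides powers of the logarithms of $H,S,A,\ln(|\Phi|/\delta)$, and $1/\epsilon$ or $T$.

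## 3 Our Algorithm

**Algorithm overview.** CAGE runs in epochs. Each epoch estimates the action gaps, and the next epoch treats these estimates as the price of exploration.

A *cost* is a family of functions $c_h:\mathcal X\times[A]\to[0,1]$ with $\min_ac_h(x,a)=0$ for every $x$. A policy may stop paying costs at a stopping time $\tau$, its *buy-out time*, in exchange for a single payment of one:
$$\mathrm{Cost}_c(\pi,\tau)=\mathbb E_\pi\Big[\sum_{h<\tau}c_h(x_h,a_h)+\mathbf 1\{\tau\le H\}\Big].$$
With $b_h=\mathbf 1\{\tau\le h\}$ and $b_0=0$, the payment at step $h$ is $\tilde c_h(x_h,a_h,b_{h-1},b_h)$, where
$$\tilde c_h(x,a,b,b')=(1-b')c_h(x,a)+b'-b.$$
Without the buy-out, wrong gap estimates could add up to $H$ along a path and keep the learner away from it.

> **Algorithm 1: CAGE**
>
> Set $c\equiv0$. For $k=0,1,2,\dots$:
> 1. $\hat P\leftarrow\mathrm{Explore}(c,\,2^{-k},\,2^{-k-1}\delta)$.
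> 2. $(\hat\pi,c')\leftarrow\mathrm{Plan}(\hat P,r)$, and set $c\leftarrow c'$.

Plan is clipped value iteration. It computes
$$\hat Q_h=r_h+\hat P_h\hat V_{h+1},\qquad \hat V_h=\min\{1,\max_a\hat Q_h(\cdot,a)\},\qquad c'_h=(\hat V_h-\hat Q_h)_+,\tag{1}$$
and lets $\hat\pi$ be greedy for $\hat Q$.

Explore has inputs $(c,\epsilon,\delta)$ and uses a sufficiently small absolute constant $\alpha>0$. Its parameters are
$$\beta=S^2A\iota+\ln\frac{H|\Phi|}{\delta},\qquad B=\Big\lceil\frac{HA\beta}{\alpha^3\epsilon}\Big\rceil,\qquad K=\Big\lceil\frac{HS\iota}{\alpha^2\epsilon}\Big\rceil,\qquad N=(K+1)B,$$
where $\iota$ is the least positive integer for which $\iota\ge1+\ln(N+1)$. Since $N$ is polynomial in $\iota$, we have $\iota=\tilde O(1)$.

The *perturbed version* of a policy $\pi$ acts as follows. At each step it uses fresh randomness to *override* its action by $a$, for each $a\in[A]$, with probability
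$$\mu_h(a\mid x_h)=\frac{\epsilon}{2HA\,(\epsilon+c_h(x_h,a))}.$$
These probabilities sum to at most $1/(2H)$. Before the first override it follows $\pi$. Afterwards it plays a zero-cost action at every step that is not overridden.

> **Algorithm 2: Explore$(c,\epsilon,\delta)$**
>
> 1. Start with no data. Collect $B$ episodes with the perturbed version of a policy that always plays a zero-cost action.
> 2. For rounds $t=1,\dots,K$:
>    - For each $h<H$, obtain $(\hat P^t_h,u^t_h)$ by running RepLearn on the step-$h$ transitions of all $tB$ episodes. Set $u_H^t=0$.
>    - For $h=H,\dots,1$ and $b\in\{0,1\}$, let
> $$W^t_h(x,b)=\min\Big\{1,\ \max_{a,\ b'\in\{b,1\}}\big[u^t_h(x,a)-\alpha\tilde c_h(x,a,b,b')+\hat P^t_hW^t_{h+1}(\cdot,b')(x,a)\big]\Big\}.\tag{2}$$
>    - Let $(\pi^t,\tau^t)$ choose the maximizing $(a,b')$ at every step. Collect $B$ episodes with the perturbed version of $\pi^t$.
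> 3. Return $\hat P^t$ for the round $t$ that minimizes $W_1^t(x_1,0)+1/t$.

**Representation learning.** RepLearn calls the oracle once and then counts.

> **Algorithm 3: RepLearn$\big((x^i,a^i,x'^i)_{i\le n}\big)$**
>
> 1. Obtain $(\psi,\chi)$ from the oracle, with the $n$ observed triples as $\mathcal D^+$ and all $n^2$ triples $(x^i,a^i,x'^l)$ as $\mathcal D^-$.
> 2. Let $n(k,a,j)$ count the $i$ with $(\psi(x^i),a^i,\chi(x'^i))=(k,a,j)$, and let $n(k,a)$ and $n(j)$ be its marginals. Put $\hat p(j\mid k,a)=n(k,a,j)/n(k,a)$, or $n(j)/n$ if $n(k,a)=0$.
> 3. Return
> $$\hat PV(x,a)=\sum_{j:\,n(j)>0}\frac{\hat p(j\mid\psi(x),a)}{n(j)}\sum_{i:\,\chi(x'^i)=j}V(x'^i),\tag{3}$$
> $$u(x,a)=\max\Big\{\sum_j\hat p(j\mid\psi(x),a)f(j)\ :\ f\in[0,1]^S,\ \sum_jn(j)f(j)\le2B\Big\}.\tag{4}$$

**Computation.** The bonus (4) is a fractional knapsack problem, solved by sorting. Both $u$ and $\hat PV$ depend on $x$ only through $\psi(x)$, so they are $S\times A$ tables. The recursions (1) and (2) therefore need to be evaluated only at stored observations, and they define the policies at all observations. Apart from the oracle calls, Explore uses $\mathrm{poly}(N)$ arithmetic operations and evaluations of decoders and rewards.

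## 4 Analysis

Theorems 1–3 hold for every Block MDP with $\psi^\star_h\in\Phi_h$, every $\epsilon\in(0,1]$ and every $\delta\in(0,1/2]$.

**Theorem 1 (PAC bound).** *Run* Explore$(0,\epsilon,\delta)$ *and then* Plan. *With probability at least $1-\delta$, the policy $\hat\pi$ is $\epsilon$-optimal. The procedure makes $\tilde O(H^2S/\epsilon)$ oracle calls and uses*
$$N=\tilde O\left(\frac{H^2SA\,\big(S^2A+\ln(|\Phi|/\delta)\big)}{\epsilon^2}\right)$$
*episodes.*

**Theorem 2 (Regret of CAGE).** *With probability at least $1-\delta$, simultaneously for all $T$, the regret of Algorithm 1 over its first $T$ episodes is*
$$\tilde O\Big(H\sqrt{SA\,\big(S^2A+\ln(|\Phi|/\delta)\big)\,T}\Big).$$

With $c\equiv0$, Explore never uses the reward. This gives a reward-free guarantee at no extra cost.

**Theorem 3 (Reward-free exploration).** *With probability at least $1-\delta$, the output $\hat P$ of* Explore$(0,\epsilon,\delta)$ *has the following property. For every reward $r$ that satisfies the normalization of Section 2 and depends only on $(h,\psi_h^\star(x),a)$,* Plan$(\hat P,r)$ *returns an $\epsilon$-optimal policy.*

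The coefficient $H^2SA$ of $\ln|\Phi|$ cannot be improved beyond logarithmic factors, even with unlimited computation.

**Theorem 4 (Lower bound).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $S\ge4$, $A\ge2$, $\ell=2+\log_AS$, $H\ge2\ell$, $L\ge C_0\ln(HSA)$ and $\epsilon\le1/100$. There is a family of Block MDPs with common decoder classes satisfying $\ln|\Phi|\le L$, and with common known rewards in $[0,1/H]$, for which:*

- *A learner that uses $N$ episodes and returns an $\epsilon$-optimal policy with probability at least $1/2$ on every member has $N\ge c_0H^2SAL/(\ell^2\epsilon^2)$.*
- *Over all Block MDPs with these decoder classes and rewards, the minimax expected regret for $T\ge C_0H^2SAL$ is at least $c_0H\sqrt{SALT}/\ell$.*

### 4.1 The Representation Learning Oracle's Guarantee

Fix a call to Explore and condition on its inputs. From here on, $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $\alpha$.

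Consider a round with $n=tB$ stored episodes, and let $z_h^i=\psi_h^\star(x_h^i)$. Let $\mathcal G_h^i$ be generated by the episodes before $i$, the observations and actions of episode $i$ before step $h$, and $z^i_h$. The following objects appear only in the analysis:
$$n_h(z)=|\{i\le n:z_h^i=z\}|,\qquad \nu_h=\sum_zn_h(z)\,o_h(\cdot\mid z),$$
$$\omega_h(x)=\min\Big\{1,\frac B{n_h(\psi_h^\star(x))}\Big\},\qquad \rho_h=\sum_{i\le n}\mathrm{Law}(x_h^i,a_h^i\mid\mathcal G_h^i).$$
The overrides ensure that
$$\rho_h(x,a)\ge\nu_h(x)\,\mu_h(a\mid x).\tag{5}$$
Also, $\nu_h\ge n_h(z)\,o_h(\cdot\mid z)$. Hence, for $F:\mathcal X\to[0,1]$ and $\lambda\ge1$,
$$\nu_h(F)\le\lambda B\quad\Longrightarrow\quad o_h(F\mid z)\le\lambda\, o_h(\omega_h\mid z)\ \text{ for all } z.\tag{6}$$

Let $\mathcal V_h$ consist of the functions
$$x\mapsto\max_a\max\big\{\theta(\psi(x),a)+\varphi(x,a),\ \theta'(\psi(x),a)\big\},$$
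clipped to $[0,1]$. Here $\psi\in\Phi_h$ and $\theta,\theta'\in[-2,2]^{S\times A}$, and $\varphi$ is $-\alpha c_h$, or $r_h$, or a $[0,1]$-valued function of $(\psi^\star_h(x),a)$. This class contains $W_h^t(\cdot,0)$, $W_h^t(\cdot,1)$, and $\hat V_h$ for every reward in Theorems 1–3. It has a sup-norm $1/N$-net whose log-cardinality is $O(\beta)$.

**Lemma 5 (RepLearn guarantee).** *With probability at least $1-\delta/2$, the following holds in every round, for every $h<H$ and every $V\in\mathcal V_{h+1}$. There is a function $e:\mathcal X\times[A]\to[0,1]$ with $\rho_h(e)\lesssim\beta$ such that, pointwise,*

- (a) $P_hF\le2u_h+4e$ *for every $F:\mathcal X\to[0,1]$ with $\nu_{h+1}(F)\le B$;*
- (b) $u_h\le8P_h\omega_{h+1}+4e$;
- (c) $|\hat P_hV-P_hV|\le\sqrt{e\,\mathrm{Var}_hV}+e$.

Part (a) says that the bonus detects every region that the data cover poorly. Part (b) says that, up to the error $e$, it is at most a constant multiple of a bonus built from the true latent counts. Part (c) is a Bernstein-type bound for the empirical backup.

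### 4.2 Proof Sketch

**A model-based perspective.** Consider the kernel that draws a label $j$ from $\hat p(\cdot\mid\psi(x),a)$ and then draws $x'$ from $\nu_{h+1}$ conditioned on $\chi(x')=j$. The learner cannot evaluate this kernel. However, it belongs to a fixed class of log-size $O(\beta)$, because the true emissions enter only through the $S$ counts $n_{h+1}(z)$. The emissions also cancel in its likelihood ratio against $P_h$. What remains is controlled by an empirical mutual information, which the oracle maximizes up to an additive $S$. This gives a maximum-likelihood guarantee without an emission class (Appendix B).

**Paying for exploration.** Part (b) bounds both the value $W^t_1$ and the true cost of $\pi^t$ by the growth of the latent counts. So exploration is cheap on average, and some round has a small value $W^t_1$. In that round, parts (a) and (c) show that every policy is evaluated with error $O(\alpha)(\epsilon+\mathrm{Cost})$. If costs are at most twice the suboptimality plus $\epsilon$, this error is a small fraction of $\epsilon+\Delta(\pi)$. The new gap estimates are then accurate at scale $\epsilon/2$, which closes the induction over epochs (Appendix A).

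## 5 Conclusion

A decoder class and a classification oracle suffice for $\sqrt T$ regret in every Block MDP. For large decoder classes, the resulting regret and sample complexity are minimax optimal up to logarithmic factors. We have not determined the optimal rate when $\ln|\Phi|<S^2A$, and we have not evaluated the algorithm empirically. The cancellation of emissions uses the block structure, so a model-free result of the same strength for low-rank MDPs remains open.

## Appendix A. Sample Complexity Analysis

Fix a call Explore$(c,\epsilon,\delta)$. Let $\omega_h^t$ be the function $\omega_h$ of round $t$, and put
$$\Omega_t=\mathbb E_{\pi^t}\sum_{h=1}^H\omega_h^t(x_h).$$

**Lemma 6 (Potential).** *With probability at least $1-\delta/2$, we have $29\sum_{t=1}^K\Omega_t\le\alpha\epsilon K$.*

*Proof.* Fix $h$ and a latent state $z$. Suppose that the $m$-th visit to $z$ at step $h$ occurs in round $t\ge1$. At least $m-B$ visits precede that round, so this visit has $\omega_h^t\le2B/m$. Summing over $m\le N$ and over $z$, the observed values of $\omega_h^t$ total at most $2SB\iota$.

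By Lemma 12 and a union bound over $h$, their conditional expectations given the earlier episodes total $O(SB\iota+\beta)=O(SB\iota)$ for each $h$. Along any path, the probability of no override is at least $(1-1/(2H))^H\ge1/2$. So the expectation of $\omega^t_h$ under the perturbed version of $\pi^t$ is at least half of its expectation under $\pi^t$.

Each round has $B$ episodes, and therefore $\sum_t\Omega_t\lesssim HS\iota\le\alpha^2\epsilon K$. The claim follows for small $\alpha$. ∎

For the rest of this call, assume the events of Lemmas 5 and 6.

Fix a round $t$ and a reward, and omit the superscript $t$. Let $\hat V$ be given by (1) with this round's $\hat P$. Let $e_h$ be the maximum of the three functions that Lemma 5 provides for $W_{h+1}(\cdot,0)$, $W_{h+1}(\cdot,1)$ and $\hat V_{h+1}$, and let $e_H=0$. Define
$$G_h(x)=\min\Big\{1,\ \max_a\frac{e_h(x,a)}{\alpha^2(\epsilon+c_h(x,a))}\Big\}.$$
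By (5), $\nu_h(G_h)\le\frac{2HA}{\alpha^2\epsilon}\rho_h(e_h)\lesssim\alpha B$. For small $\alpha$ we therefore have
$$\nu_h(G_h)\le B,\qquad e_h\le G_h,\qquad e_h\le\alpha^2(\epsilon+c_h)G_h\le2\alpha^2G_h\ \text{ wherever }G_h<1.\tag{7}$$
In particular, $G_1(x_1)\le1/t=\omega_1(x_1)$.

Along a trajectory of a pair $(\pi,\tau)$, write
$$Y_h=W_h(x_h,b_{h-1}),\qquad m_h=\mathbb E[Y_{h+1}\mid\mathcal F_h],\qquad s_h^2=\mathrm{Var}(Y_{h+1}\mid\mathcal F_h),$$
$$\zeta_h=(\hat P_h-P_h)W_{h+1}(\cdot,b_h)(x_h,a_h).$$
Other functions are evaluated along the trajectory when their arguments are omitted. Lemma 5(c) gives
$$|\zeta_h|\le s_h^2/4+2e_h.\tag{8}$$

**Lemma 7 (Exploration is paid for by the potential).** *In every round,*
$$W_1^t(x_1,0)+\alpha\,\mathrm{Cost}_c(\pi^t,\tau^t)\le28\,\Omega_t.$$

*Proof.* Take expectations under $(\pi^t,\tau^t)$. By (6) and (7), $\mathbb E\sum_he_h\le\mathbb E\sum_hG_h\le\Omega_t$. Lemma 5(b) then gives $\mathbb E\sum_hu_h\le12\Omega_t$. Since the policy attains the inner maximum in (2),
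$$Y_h\le u_h-\alpha\tilde c_h+m_h+\zeta_h.\tag{9}$$
Let $Z=\mathbb E\sum_h|\zeta_h|$. By (9) and the first inequality of Lemma 13,
$$\mathbb E\sum_hs_h^2\le2(12\Omega_t+Z).$$
Now (8) gives $Z\le8\Omega_t+Z/2$, so $Z\le16\Omega_t$. Summing the expectation of (9) over $h$ proves the claim. ∎

Since $1/t\le\Omega_t$, Lemmas 6 and 7 imply
$$\min_t\big(W_1^t(x_1,0)+1/t\big)\le\alpha\epsilon,\qquad\sum_{t=1}^K\mathrm{Cost}_c(\pi^t,\tau^t)\le K\epsilon.\tag{10}$$
From now on, $t$ is the round returned by Explore.

**Lemma 8 (Coverage of every policy).** *Take any $(\pi,\tau)$ and write $C=\mathrm{Cost}_c(\pi,\tau)$. Let $\kappa$ be the first $h\le H$ with $Y_h=1$ or $G_h(x_h)=1$, and let $\kappa=H+1$ if there is none. Write $\langle f\rangle=\mathbb E_\pi\sum_{h<\kappa}f_h$. Then*
$$\langle G\rangle+\mathbb P_\pi(\kappa\le H)\le8\alpha(\epsilon+C).$$

*Proof.* For $h<\kappa$ the clipping in (2) is inactive, so
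$$Y_h\ge u_h-\alpha\tilde c_h+m_h+\zeta_h.$$
Put $Z=\langle|\zeta|\rangle$. Summing this inequality up to $\kappa$ gives
$$\langle u\rangle+\mathbb EY_\kappa\le Y_1+\alpha C+Z.$$
The same inequality shows that $(m_h-Y_h)_+\le\alpha\tilde c_h+|\zeta_h|$. The second inequality of Lemma 13 therefore gives $\langle s^2\rangle\le2(Y_1+\alpha C+Z)$. Combining this with (8) yields $Z\le Y_1+\alpha C+4\langle e\rangle$. Hence
$$\langle u\rangle+\mathbb EY_\kappa\le2(Y_1+\alpha C)+4\langle e\rangle.\tag{11}$$

Let $\Gamma=\mathbb E_\pi\sum_{h\le\kappa}G_h(x_h)$. By (7), Lemma 5(a) applies to $G_{h+1}$, so
$$\Gamma=G_1(x_1)+\langle P_hG_{h+1}\rangle\le1/t+2\langle u\rangle+4\langle e\rangle.$$
Also by (7), $\langle e\rangle\le2\alpha^2\Gamma$. Using (11) and then (10),
$$\Gamma+2\mathbb EY_\kappa\le4(1/t+Y_1+\alpha C)+12\langle e\rangle\le4\alpha(\epsilon+C)+24\alpha^2\Gamma.$$
For $24\alpha^2\le1/2$, this gives $\Gamma+\mathbb EY_\kappa\le8\alpha(\epsilon+C)$. Finally, $G_\kappa+Y_\kappa\ge1$ on $\{\kappa\le H\}$, so $\langle G\rangle+\mathbb P_\pi(\kappa\le H)\le\Gamma+\mathbb EY_\kappa$. ∎

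Define the Bellman error of Plan and its stopped sum by
$$\xi_h=(\hat P_h-P_h)\hat V_{h+1},\qquad\mathrm{Err}(\pi,\kappa)=\mathbb E_\pi\Big[\sum_{h<\kappa}|\xi_h|+\mathbf 1\{\kappa\le H\}\Big].$$

**Lemma 9 (Bellman error).** *In the setting of Lemma 8, $\mathrm{Err}(\pi,\kappa)\le11\alpha(\epsilon+C)$.*

*Proof.* Let $v_h=\mathrm{Var}_h\hat V_{h+1}\le1$ and $X=\langle|\xi|\rangle$. For $h<\kappa$, Lemma 5(c) and (7) give
$$|\xi_h|\le\alpha\sqrt{G_h(\epsilon+c_h)v_h}+2\alpha^2G_h\le\alpha G_h+\frac\alpha2\big(\epsilon v_h+\tilde c_h+b_hv_h\big).$$
Here we used $\alpha\le1/4$ and $c_hv_h\le\tilde c_h+b_hv_h$.

Rewards are nonnegative and $\hat P_h\hat V_{h+1}\le1$, so $\hat V_h(x)\ge\hat P_h\hat V_{h+1}(x,a)$ for every $a$. Thus $(P_h\hat V_{h+1}-\hat V_h)_+\le|\xi_h|$. Apply the second inequality of Lemma 13 to the process $\hat V_h(x_h)$, once from time $1$ and once from time $\tau$:
$$\langle v\rangle\le2+2X,\qquad\langle bv\rangle\le2\mathbb P_\pi(\tau\le H)+2X\le2C+2X.$$
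Therefore $X\le\alpha\langle G\rangle+\frac\alpha2(2\epsilon+3C+4X)$, which implies $X\le\langle G\rangle+3\alpha(\epsilon+C)$. Add $\mathbb P_\pi(\kappa\le H)$ and apply Lemma 8. ∎

We use two properties of a cost $c$.

- It is *$\epsilon$-lenient* if every policy $\pi$ has a stopping time $\tau$ with $\mathrm{Cost}_c(\pi,\tau)\le2\Delta(\pi)+\epsilon$.
- It is *$\epsilon$-sound* if every pair $(\pi,\tau)$ satisfies $\Delta(\pi)\le2\,\mathrm{Cost}_c(\pi,\tau)+\epsilon$.

**Lemma 10 (One epoch halves the error).** *If $c$ is $\epsilon$-lenient, then the cost $c'$ in (1) is both $(\epsilon/2)$-lenient and $(\epsilon/2)$-sound.*

*Proof.* By leniency and Lemma 9, every policy $\pi$ has a stopping time $\kappa_\pi$ with
$$\mathrm{Err}(\pi,\kappa_\pi)\le22\alpha(\Delta(\pi)+\epsilon).\tag{12}$$

*Step 1: clipping is rare.* Let $\sigma$ be the first $h\le H$ with $\hat V_h(x_h)=1$, or $H+1$ if there is none. Let $q=\mathbb P_\pi(\sigma\le H)$. Let $\pi'$ follow $\pi$ before $\sigma$ and follow $\hat\pi$ from $\sigma$ on. Then $\Delta(\pi')\le\Delta(\pi)+q$.

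While $\hat\pi$ is followed, $\hat V_h\le r_h+P_h\hat V_{h+1}+\xi_h$. The rewards sum to at most $1/2$. So on $\{\sigma<\kappa_{\pi'}\}$,
$$1=\hat V_\sigma(x_\sigma)\le\frac12+\mathbb E_{\pi'}\Big[\sum_{h<\kappa_{\pi'}}|\xi_h|+\mathbf 1\{\kappa_{\pi'}\le H\}\ \Big|\ \mathcal F_\sigma\Big].$$
The same bound holds trivially on $\{\kappa_{\pi'}\le\sigma\le H\}$. Applying (12) to $\pi'$ gives $q/2\le22\alpha(\Delta(\pi)+q+\epsilon)$. For small $\alpha$, it follows that $q\le88\alpha(\Delta(\pi)+\epsilon)$.

Put $\bar\kappa_\pi=\min\{\kappa_\pi,\sigma\}$ and take $110\alpha\le1/8$. Then, for every $\pi$,
$$\mathrm{Err}(\pi,\bar\kappa_\pi)\le(\Delta(\pi)+\epsilon)/8.\tag{13}$$

*Step 2: a value identity.* For $h<\sigma$ we have $\hat V_h=c_h'+r_h+P_h\hat V_{h+1}+\xi_h$. So for every stopping time $\tau\le\sigma$,
$$\hat V_1(x_1)-V^\pi=\mathbb E_\pi\sum_{h<\tau}(c'_h+\xi_h)+\mathbb E_\pi\Big[\hat V_\tau(x_\tau)-\sum_{h\ge\tau}r_h\Big].\tag{14}$$
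The last term has absolute value at most $\mathbb P_\pi(\tau\le H)$.

Take $\tau=\bar\kappa_\pi$. For an optimal $\pi$, (13) and (14) give $\hat V_1(x_1)\ge V^\star-\epsilon/8$. For $\pi=\hat\pi$, along which $c'$ vanishes, they give $\hat V_1(x_1)\le V^\star-\Delta(\hat\pi)+(\Delta(\hat\pi)+\epsilon)/8$. Thus $|\hat V_1(x_1)-V^\star|\le\epsilon/8$.

*Step 3: the two properties.* For any $\pi$, (14) at $\bar\kappa_\pi$ gives
$$\mathrm{Cost}_{c'}(\pi,\bar\kappa_\pi)\le\Delta(\pi)+\epsilon/8+2\,\mathrm{Err}(\pi,\bar\kappa_\pi)\le2\Delta(\pi)+\epsilon/2.$$
For any $(\pi,\tau)$, (14) at $\min\{\tau,\bar\kappa_\pi\}$ gives
$$\Delta(\pi)-\epsilon/8\le\mathrm{Cost}_{c'}(\pi,\tau)+(\Delta(\pi)+\epsilon)/8.$$
Rearranging yields $\Delta(\pi)\le2\,\mathrm{Cost}_{c'}(\pi,\tau)+\epsilon/2$. ∎

**Proof of Theorems 1 and 3.** The zero cost is $\epsilon$-lenient, with $\tau=H+1$. By Lemma 10, $c'$ is $(\epsilon/2)$-sound. Since $\mathrm{Cost}_{c'}(\hat\pi,H+1)=0$, we get $\Delta(\hat\pi)\le\epsilon/2$, which is $\epsilon$ in the original reward scale. The events of Lemmas 5 and 6 cover all the stated rewards at once. Explore uses $N$ episodes and $K(H-1)$ oracle calls. ∎

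**Proof of Theorem 2.** Each epoch uses fresh data, so the events of Lemmas 5 and 6 hold in all epochs with probability at least $1-\delta$. The zero cost is $1$-lenient and $1$-sound. By Lemma 10 and induction, the cost used in epoch $k$ is $\epsilon_k$-lenient and $\epsilon_k$-sound, where $\epsilon_k=2^{-k}$.

Give the perturbed version of $\pi^t$ the buy-out time $\tau^t$ if that time precedes the first override, and $H+1$ otherwise. Its expected payments before the first override are at most $\mathrm{Cost}_c(\pi^t,\tau^t)$. From then on it pays only at overridden steps. These add at most $\epsilon_k/2$, because $\sum_a\mu_h(a\mid x)c_h(x,a)\le\epsilon_k/(2H)$. The initial batch likewise has cost at most $\epsilon_k/2$ per episode.

Let $N_k$ be the length of epoch $k$. By soundness and (10), the regret of the whole epoch is at most
$$2B\sum_t\mathrm{Cost}_c(\pi^t,\tau^t)+2N_k\epsilon_k\le4N_k\epsilon_k.$$

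Let $\Lambda=H^2SA(S^2A+\ln(|\Phi|/\delta))$, so that $4^k\Lambda\le N_k=\tilde O(4^k\Lambda)$. If episode $T$ lies in epoch $0$, the regret is at most $T\le\sqrt{N_0T}$. If it lies in epoch $k\ge1$, then $4^{k-1}\Lambda\le T$, and the regret is at most
$$4\sum_{l\le k}2^{-l}N_l=\tilde O(2^k\Lambda)=\tilde O(\sqrt{\Lambda T}).\qquad∎$$

## Appendix B. Representation Learning Analysis

We prove Lemma 5. Fix $h<H$ and abbreviate $P=P_h$, $\rho=\rho_h$ and $\nu=\nu_{h+1}$. Write the data as $(x^i,a^i,x'^i)$, with latent states $z^i,z'^i$, and let $\hat\nu=\sum_{i\le n}\delta_{x'^i}$. For the decoders returned by the oracle, put $\nu[j]=\nu(\{\chi=j\})$ and
$$\bar P(x'\mid x,a)=\hat p\big(\chi(x')\mid\psi(x),a\big)\frac{\nu(x')}{\nu[\chi(x')]},$$
with $0/0=0$. Almost surely $\nu[j]>0$ whenever $n(j)>0$, so $\bar P$ is a probability kernel.

**Step 1: concentration.** The kernel $\bar P$ is determined by two decoders, the table $n(k,a,j)$ and the vector $n_{h+1}(\cdot)$. It therefore lies in a class $\mathcal P$ of kernels that does not depend on the data and has $|\mathcal P|\le|\Phi|^2(N+1)^{S^2A+S}$.

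For a fixed $Q\in\mathcal P$, let $d_i=\mathbb E[D^2(Q,P)(x^i,a^i)\mid\mathcal G^i_h]$. Then
$$\mathbb E\Big[\sqrt{(Q/P)(x'^i\mid x^i,a^i)}\ \Big|\ \mathcal G_h^i\Big]=1-d_i/2\le e^{-d_i/2}.$$
So $\prod_{i\le n}e^{d_i/2}\sqrt{(Q/P)(x'^i\mid x^i,a^i)}$ is a nonnegative supermartingale. Ville's inequality and a union bound show that, with probability at least $1-\delta/(4H)$, for all $n\le N$ and $Q\in\mathcal P$,
$$\rho\big(D^2(Q,P)\big)\le\sum_{i\le n}\ln\frac PQ(x'^i\mid x^i,a^i)+O(\beta).\tag{15}$$

Next consider the test functions
$$\phi(x)=\lambda(\chi(x))\,\big(V(x)-m(\chi(x))\big),$$
where $\chi\in\Phi_{h+1}$, $V\in\mathcal V_{h+1}$, $\lambda\in[-1,1]^S$ and $m\in[0,1]^S$. They have a sup-norm $O(1/N)$-net of log-cardinality $O(\beta)$. Apply Lemma 12 to $\phi(x'^i)$ for each $\phi$ in the net, with each of the filtrations $(\mathcal G^i_{h+1})_i$ and $(\mathcal G^i_h)_i$. With probability at least $1-\delta/(4H)$, for all $n\le N$, all test functions $\phi$, and both $\nu'\in\{\nu,\rho P\}$,
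$$|\hat\nu(\phi)-\nu'(\phi)|\le\tfrac14\nu'(\phi^2)+O(\beta).\tag{16}$$
Taking $V\equiv1$ and $m=0$ shows that, for all $f\in[0,1]^S$,
$$\tfrac34\nu'(f\circ\chi)-O(\beta)\le\hat\nu(f\circ\chi)\le\tfrac54\nu'(f\circ\chi)+O(\beta).\tag{17}$$
A union bound over $h$ gives the probability in Lemma 5. The remaining steps are deterministic.

**Step 2: the oracle nearly maximizes mutual information.** For any pair of decoders, with their own counts, define
$$I(\psi,\chi)=\sum_{k,a,j}n(k,a,j)\ln\frac{n(k,a,j)}{n(k,a)\,n(j)}.$$
The cell $(k,a,j)$ contains $n_+=n(k,a,j)$ positive examples and $n_-=n(k,a)n(j)$ negative ones. After optimizing the table $v$, a nonempty cell contributes
$$n_+\ln\frac{n_+}{n_-}-(n_++n_-)\ln\Big(1+\frac{n_+}{n_-}\Big)$$
to the oracle's objective. Since $y/(1+y)\le\ln(1+y)\le y$, the subtracted term lies between $n_+$ and $n_++n_+^2/n_-$. Moreover,
$$\sum n_+=n,\qquad\sum\frac{n_+^2}{n_-}\le\sum_{j:\,n(j)>0}\ \sum_{k,a}\frac{n(k,a,j)}{n(j)}\le S.$$
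So the optimized objective lies in $[I-n-S,\,I-n]$. The returned pair therefore satisfies
$$I(\psi,\chi)\ge I(\psi_h^\star,\psi_{h+1}^\star)-S\ge\sum_i\ln\frac{p_h(z'^i\mid z^i,a^i)}{n_{h+1}(z'^i)}-S.\tag{18}$$
The second inequality holds because empirical frequencies maximize a multinomial likelihood.

**Step 3: the emissions cancel.** For $z'=\psi^\star_{h+1}(x')$ we have $\nu(x')=n_{h+1}(z')\,o_{h+1}(x'\mid z')$. Hence
$$\sum_i\ln\frac{\bar P}{P}(x'^i\mid x^i,a^i)=I(\psi,\chi)-\sum_i\ln\frac{p_h(z'^i\mid z^i,a^i)}{n_{h+1}(z'^i)}+\sum_jn(j)\ln\frac{n(j)}{\nu[j]}.$$
The last sum is nonnegative by Gibbs' inequality, since $\sum_jn(j)=\sum_j\nu[j]=n$. By (18), the whole expression is at least $-S$. Applying (15) with $Q=\bar P$, we conclude that
$$g(x,a):=D^2\big(\bar P(\cdot\mid x,a),P(\cdot\mid x,a)\big)\in[0,2]\quad\text{satisfies}\quad\rho(g)\lesssim\beta.\tag{19}$$

**Step 4: the bonus.** Recall that $\beta\le\alpha^3B$. Let $F:\mathcal X\to[0,1]$ satisfy $\nu(F)\le B$, and let $f(j)$ be the $\nu$-average of $F$ on $\{\chi=j\}$. Then $\nu(f\circ\chi)=\nu(F)$, so (17) gives $\hat\nu(f\circ\chi)\le2B$ for small $\alpha$. Thus $f$ is feasible in (4), and $\bar PF\le u$. By Lemma 11,
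$$PF\le2u+2g.\tag{20}$$

Conversely, fix $(x,a)$ and let $f$ attain the maximum in (4). By (17), $\nu(f\circ\chi)\le4B$. Lemma 11 and (6) give, at $(x,a)$,
$$u=\bar P(f\circ\chi)\le2P(f\circ\chi)+2g\le8P\omega_{h+1}+2g.\tag{21}$$

**Step 5: the backup.** Fix $V\in\mathcal V_{h+1}$. For $n(j)>0$, let $m(j)$ and $v(j)$ be the mean and variance of $V$ under $\nu$ conditioned on $\{\chi=j\}$. Let $d(j)$ be the empirical mean of $V$ on that cell minus $m(j)$. Set
$$\lambda(j)=\frac{d(j)}{v(j)+|d(j)|}\in[-1,1],\qquad f(j)=\lambda(j)d(j)\in[0,1].$$
All these quantities are zero when $n(j)=0$. Solving $d^2=f\,(v+|d|)$ for $|d|$ gives $|d(j)|\le\sqrt{v(j)f(j)}+f(j)$.

The test function $\phi$ built from $\lambda$, $m$ and $V$ satisfies
$$\hat\nu(\phi)=\hat\nu(f\circ\chi),\qquad\nu(\phi)=0,\qquad\nu(\phi^2)\le\nu(f\circ\chi).$$
By (16) and (17), $\hat\nu(f\circ\chi)\le\frac13\hat\nu(f\circ\chi)+O(\beta)$, so $\hat\nu(f\circ\chi)\lesssim\beta$. Now (17) with $\nu'=\rho P$ gives
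$$\rho\big(P(f\circ\chi)\big)\lesssim\beta.\tag{22}$$

Fix $(x,a)$, and let $U=V-PV(x,a)$ and $s^2=\mathrm{Var}_hV(x,a)$. By Lemma 11,
$$\bar PU^2\le2s^2+2g,\qquad\bar P(f\circ\chi)\le2P(f\circ\chi)+2g.$$
Also, $\sum_j\hat p(j\mid\psi(x),a)v(j)\le\bar PU^2$. Two applications of Cauchy–Schwarz give
$$|\bar PV-PV|\le\sqrt{2g\,(PU^2+\bar PU^2)},$$
$$|\hat PV-\bar PV|\le\sum_j\hat p(j\mid\psi(x),a)\,|d(j)|\le\sqrt{\bar PU^2\cdot\bar P(f\circ\chi)}+\bar P(f\circ\chi).$$
With $e_0=g+P(f\circ\chi)$, these bounds show that $|\hat PV-PV|\lesssim s\sqrt{e_0}+e_0$.

Take $e=\min\{1,C_1e_0\}$ for a large absolute constant $C_1$. Then (c) holds, since $|\hat PV-PV|\le1$ always. By (19) and (22), $\rho(e)\lesssim\beta$. Finally $g\le2e$, so (20) and (21) give (a) and (b). ∎

## Appendix C. Lower Bound

We prove Theorem 4. Notation is local to this appendix, and rewards are not halved.

**Construction.** Set
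$$m=S-3,\quad D=\lceil\log_Am\rceil,\quad J=\Big\lfloor\frac H{2(D+1)}\Big\rfloor,\quad q=\frac1{2J},\quad M=\Big\lfloor\frac{e^L}m\Big\rfloor,\quad\eta=24\epsilon.$$
Then $m\ge S/4$, $J\ge\max\{1,H/(4\ell)\}$, $\ln M\ge L/2$ and $\eta\le1/4$.

There are two absorbing states, *win* and *lose*. The only reward is $1/H$, received in *win* at each step $h>H/2$. An episode has up to $J$ stages of $D+1$ steps each. In each stage, the learner walks down a known deterministic tree to one of $m$ leaves. At leaf $g$ it observes $g$ and a fresh vector $y\in\{0,1\}^M$ of independent Bernoulli$(q)$ bits.

At a leaf, action $A$ leads to the next stage, or to a fair draw between *win* and *lose* after the last stage. Each other action $a$ is an *exit*. Stage $t$ has a hidden parameter $\theta_t=(g_t,a_t,i_t)\in[m]\times[A-1]\times[M]$. An exit at stage $t$ leads to *win* with probability
$$\tfrac12+\eta\,\mathbf 1\{(g,a)=(g_t,a_t)\}\,(y_{i_t}-q),$$
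and otherwise to *lose*.

Split leaf $g_t$ into two latent states according to $y_{i_t}$. This makes each instance a Block MDP with at most $m+3=S$ latent states per step. The decoder at a leaf step is indexed by $(g_t,i_t)$, so $|\Phi_h|\le mM\le e^L$.

**Values.** For $\theta=(g,a,i)$, define
$$\phi_t(\pi,\theta)=\mathbb E_\pi\big[\mathbf 1\{\text{exit at stage }t\text{ through }(g,a)\}\,(y_i-q)\big],$$
where $y$ is the vector of stage $t$, which we regard as drawn whether or not that stage is reached. The law of a trajectory up to its exit is the same in every instance, so $\phi_t$ does not depend on the instance. We have $|\phi_t|\le q$. The variables $y_i-q$ are orthogonal, so Bessel's inequality gives
$$\frac1M\sum_i|\phi_t(\pi,(g,a,i))|\le M^{-1/2}.\tag{23}$$

With $w=\lceil H/2\rceil/H\ge1/2$, the value of a policy is
$$V^\pi=w\Big(\tfrac12+\eta\sum_t\phi_t(\pi,\theta_t)\Big).$$
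Consider the policy that visits $g_t$ and exits through $a_t$ exactly when $y_{i_t}=1$. It has $\sum_t\phi_t=(1-q)(1-(1-q)^J)\ge1/6$. Hence every $\epsilon$-optimal policy has $\sum_t\phi_t\ge1/12$.

Draw the $\theta_t$ independently and uniformly. Suppose that the learner uses
$$N\le c_1J^2m(A-1)\ln M/\eta^2$$
episodes, for a small absolute constant $c_1$, and outputs $\hat\pi$. We show that $\mathbb E\sum_t|\phi_t(\hat\pi,\theta_t)|<1/24$. Markov's inequality then proves the first claim of the theorem.

**Stopped likelihood ratios.** Fix $t$ and the parameters of the other stages. Let $\mathbb P_\theta$ be the law of the interaction when $\theta_t=\theta$. Let $\mathbb P_0$ be its law when all stage-$t$ exits are fair, and let $\Lambda_\theta^s$ be the likelihood ratio after $s$ episodes. An exit through $(g,a)$ at stage $t$ multiplies $\Lambda_{(g,a,i)}$ by $1\pm2\eta(y_i-q)$, with a sign that is fair under $\mathbb P_0$. Other episodes leave it unchanged.

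Put $R=M^{1/8}$ and $n_0=100N/J$. Let $\varsigma_\theta$ be the first $s$ at which $\Lambda_\theta^s>R$ or the number of stage-$t$ exits exceeds $n_0$. Define
$$\tilde\Lambda^s_\theta=\Lambda_\theta^{\min\{s,\varsigma_\theta\}},\qquad w^s_\theta=\Lambda_\theta^{s-1}\mathbf 1\{s\le\varsigma_\theta\}\in[0,R].$$
The weights $w_\theta^s$ are fixed before the stage-$t$ vector $y^s$ of episode $s$ is drawn.

Fix $(g,a)$ and index these quantities by $i$. The average $\bar\Lambda^s=\frac1M\sum_i\tilde\Lambda_i^s$ is a $\mathbb P_0$-martingale. Its $s$-th increment has absolute value at most $\frac{2\eta}M|\sum_iw_i^s(y^s_i-q)|$. Independence of the bits gives
$$\mathbb E_0|\bar\Lambda^s-1|\le2\eta R\sqrt{N/M},\qquad\mathbb E_0\Big|\frac1M\sum_iw_i^s\big((y_i^s-q)^2-q(1-q)\big)\Big|\le\frac R{\sqrt M}.\tag{24}$$

Let $E^s_{g,a}$ indicate that episode $s$ exits at stage $t$ through $(g,a)$. Since $\mathrm{KL}(\mathrm{Ber}(\frac12+d)\,\|\,\mathrm{Ber}(\frac12))\le4d^2$,
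$$\mathbb E_\theta\ln\tilde\Lambda_\theta^N\le4\eta^2\sum_{s\le N}\mathbb E_0\big[E_{g,a}^s\,w_\theta^s\,(y_i^s-q)^2\big].$$
Average over $i$, using $\frac1M\sum_iw_i^s\le\bar\Lambda^{s-1}$ and (24). Then average over $(g,a)$, noting that all weights vanish after at most $n_0+1$ stage-$t$ exits. This gives
$$\operatorname*{avg}_\theta\,\mathbb E_\theta\ln\tilde\Lambda_\theta^N\le\frac{4\eta^2q(n_0+1)}{m(A-1)}+4\eta^2N\,\frac{R\,(2\eta\sqrt N+1)}{\sqrt M}\le200c_1\ln M+2.$$
The last step uses $\eta^2N\le H^2SA\ln M\le M^{1/8}$, which holds when $C_0$ is large.

The negative part of $\ln\tilde\Lambda_\theta^N$ has $\mathbb P_\theta$-expectation at most $\sup_{x>0}x\ln(1/x)<1$. For small $c_1$ and large $C_0$, it follows that
$$\operatorname*{avg}_\theta\,\mathbb P_\theta(\tilde\Lambda_\theta^N>R)\le\frac{200c_1\ln M+3}{\ln R}\le\frac1{100}.$$

**Conclusion.** On $\{\varsigma_\theta>N\}$, the likelihood ratio is at most $R$. By (23), this event contributes at most $RM^{-1/2}$ to the average of $\mathbb E_\theta|\phi_t(\hat\pi,\theta)|$. On its complement we use $|\phi_t|\le q$.

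Let $N_t$ be the total number of stage-$t$ exits. Averaging over the other stages as well,
$$\mathbb E|\phi_t(\hat\pi,\theta_t)|\le M^{-3/8}+q\Big(\frac1{100}+\mathbb P(N_t>n_0)\Big).$$
Since $\sum_tN_t\le N$, we have $\sum_t\mathbb P(N_t>n_0)\le J/100$. Therefore
$$\mathbb E\sum_t|\phi_t(\hat\pi,\theta_t)|\le JM^{-3/8}+\frac1{100}<\frac1{24}.$$

For the regret claim, suppose that a learner has expected regret at most $\epsilon T/2$ on every instance. A uniformly chosen one of its $T$ policies is then $\epsilon$-optimal with probability at least $1/2$. This contradicts the first claim when $\epsilon$ is a small constant multiple of $H\sqrt{SAL/T}/\ell$. ∎

## Appendix D. Auxiliary Lemmas

These three facts are standard, and we include their short proofs.

**Lemma 11.** *For distributions $P,Q$ and any $F$ with values in $[0,1]$, we have $P(F)\le2Q(F)+2D^2(P,Q)$.*

*Proof.* Pointwise, $P\le2Q+2(\sqrt P-\sqrt Q)^2$. ∎

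**Lemma 12 (Freedman-type inequality).** *Let $(\mathcal G_i)$ be a filtration, and let $X_i\in[-1,1]$ be $\mathcal G_{i+1}$-measurable. With probability at least $1-\delta'$, for all $n$,*
$$\Big|\sum_{i\le n}\big(X_i-\mathbb E[X_i\mid\mathcal G_i]\big)\Big|\le\frac14\sum_{i\le n}\mathbb E[X_i^2\mid\mathcal G_i]+4\ln\frac2{\delta'}.$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the two processes
$$\exp\Big(\pm\frac14\sum_{i\le n}\big(X_i-\mathbb E[X_i\mid\mathcal G_i]\big)-\frac1{16}\sum_{i\le n}\mathbb E[X_i^2\mid\mathcal G_i]\Big)$$
are supermartingales. Apply Ville's inequality to each. ∎

**Lemma 13 (Total variance).** *Let $Y_1,\dots,Y_{H+1}\in[0,1]$ be adapted to $(\mathcal F_h)$. Let $m_h$ and $s_h^2$ be the conditional mean and variance of $Y_{h+1}$ given $\mathcal F_h$. For stopping times $\tau$ and $\kappa$, with all sums over $\tau\le h<\kappa$,*
$$\mathbb E\sum s_h^2\ \le\ \mathbb E\big[Y_\kappa\mathbf 1\{\tau<\kappa\}\big]+2\,\mathbb E\sum(Y_h-m_h)_+\ \le\ 2\,\mathbb E\big[Y_\tau\mathbf 1\{\tau<\kappa\}\big]+2\,\mathbb E\sum(m_h-Y_h)_+.$$

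*Proof.* Write
$$s_h^2=\big(\mathbb E[Y_{h+1}^2\mid\mathcal F_h]-Y_h^2\big)+\big(Y_h^2-m_h^2\big).$$
The first bracket telescopes in expectation to $\mathbb E[(Y_\kappa^2-Y_\tau^2)\mathbf 1\{\tau<\kappa\}]$. The second is at most $2(Y_h-m_h)_+$. This proves the first inequality.

For the second, use $(Y_h-m_h)_+=(Y_h-m_h)+(m_h-Y_h)_+$ together with
$$\mathbb E\sum(Y_h-m_h)=\mathbb E\big[(Y_\tau-Y_\kappa)\mathbf 1\{\tau<\kappa\}\big].\qquad∎$$
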